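# Private Multiple Release with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson et al. (2025) showed how to release a $d$-dimensional statistic with Gaussian noise at many privacy levels, in any order, so that each release has its usual distribution and a coalition learns only as much as its most trusted member. Their curator keeps every release it has made.

We ask how many bits the curator must keep, without computational assumptions. Suppose a coalition may incur $C$ times its largest privacy parameter, up to a negligible error. We prove that the answer is $(1+o(1))\frac d2\log_2\frac{C}{C-1}$. Over a wide range of parameters, the leading term does not depend on the number of releases, their order, or the range of levels. If the coalition's view must be a post-processing of one Gaussian release, the answer is the same with $\sqrt C$ in place of $C$. A single algorithm attains both bounds, but it is not efficient. We also give a polynomial-time algorithm that spends a doubly logarithmic number of extra bits per coordinate. For integer noise such as Poisson noise, we serve all levels with no overhead from essentially the entropy of one release.

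## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits what a randomized release reveals about any one record. When several analysts receive the same statistic with independent noise, they can average their copies. *Lossless multiple release* (Andersson et al., 2025) prevents this by correlating the noise, while leaving each individual release unchanged in distribution.

**Motivation.** To correlate a new release with old ones, the curator has to remember something. Andersson et al. note that some storage is unavoidable, and their algorithm keeps $d$ real numbers for every level served. This state must stay secret, and it must survive for as long as further requests are possible. In the local model it lives on the user's device. A pseudorandom function could regenerate the noise from a short key, but the guarantees would then be only computational. We ask what the unconditional guarantees cost in memory.

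**Baseline.** One can round the levels to a geometric grid of $k$ points and keep a compressed noise vector for each point. This takes $\Omega(kd)$ bits. The factor $k$ is forced if we retain the joint distribution used by existing algorithms, even with fresh noise added on top (Lemma 3.1). We remove it by changing the joint distribution.

### 1.1 Related Work

Gradual release is due to Koufogiannis et al. (2016). Andersson et al. (2025) allow arbitrary orders and any noise family with a *convolution preorder*. Wang et al. (2026) treat further families, including geometric and Skellam noise. These constructions use independent randomness for each level. Girgis et al. (2020) count the randomness in a multi-level version of randomized response. Their scheme spends the sum of the entropies of the noise increments.

For a single release, Canonne et al. (2025) and Ghentiyala et al. (2026) save random bits by giving up the standard noise distributions. Kalinin and Pagh (2026) obtain constant private entropy per coordinate for a dithered Gaussian mechanism. Epasto et al. (2026) prove space lower bounds for private streaming, where the algorithm cannot revisit its input. Our curator has free access to both the data and fresh randomness, and pays only for remembering its own noise. We know of no earlier trade-off between memory and privacy for multiple release.

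Several tools are borrowed. Splitting noise into a permanent and a fresh part comes from RAPPOR (Erlingsson et al., 2014). Section 3 uses soft covering and its superposition form (Wyner, 1975; Cuff, 2013), the likelihood encoder (Song et al., 2016), successive refinement codes (Equitz and Cover, 1991), and the derandomization of Newman (1991). Section 5 recycles randomness in the manner of Impagliazzo and Zuckerman (1989) and Raz and Reingold (1999).

### 1.2 Basic Technique

Consider one level with noise variance $1$. Draw permanent noise of variance $\tau$ once, and add fresh noise of variance $1-\tau$ at each request. The privacy overhead is at most $1/\tau$. The fresh noise hides the fine structure of the permanent noise, so the latter only needs to range over about $(1-\tau)^{-d/2}$ values.

For many levels, we arrange the possible permanent values in a public tree, with noisier values closer to the root. The curator samples a leaf near the true answer and remembers its rank by distance from that answer. Each request is served from an ancestor of this leaf. We choose the branching so that a plausible node has only $e^{o(d)}$ plausible children. Every level after the first then costs $o(d)$ bits.

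**Our contributions.** Section 2 defines two guarantees for a coalition. It is *private* with overhead $C$ if it has the privacy profile of the Gaussian mechanism at $C$ times its largest level. It is *simulatable* if its view is a post-processing of that mechanism. Both allow an error $\delta$.

**Theorem 1.1 (Main theorem).** *Fix $C>1$ and let $d\to\infty$. Consider $d$ counting queries on at most $n$ records, and $m$ requests with levels in $[1/\kappa,1]$. Assume that $1\le n\le 2^d$, that $m\to\infty$, that $\delta\le d^{-2}$, and that $m,\kappa,1/\delta\le 2^{d^{0.1}}$. The least memory of a curator with exactly Gaussian releases is*

$$
(1+o(1))\,\frac d2\log_2\frac{C}{C-1}\quad\text{bits if it is $(C,\delta)$-private,}
$$

$$
(1+o(1))\,\frac d2\log_2\frac{\sqrt C}{\sqrt C-1}\quad\text{bits if it is $(C,\delta)$-simulatable.}
$$

Thus one bit per coordinate buys privacy overhead $4/3$, and $3.33$ bits buy overhead $1.01$, for all levels together. Section 3 proves the upper bound, for any query with finite range. Section 4 proves the lower bounds. Section 5 gives the efficient algorithms.

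## 2 Threat Model and Goals

Let $f:\mathcal X\to\mathbb R^d$ have $\ell_2$-sensitivity $\Delta$. The Gaussian mechanism at level $\rho$ is

$$
\mathcal G_\rho(x)=f(x)+\mathrm N(0,\sigma_\rho^2I),\qquad \sigma_\rho^2=\Delta^2/(2\rho).
$$

It is $\rho$-zCDP (Bun and Steinke, 2016). For *counting queries*, $f$ is the sum of records in $\{\pm1\}^d$, neighbors differ by adding or removing a record, and $\Delta=\sqrt d$.

For distributions with densities $p,q$ and for $\gamma\ge1$, write $\operatorname{hs}_\gamma(P,Q)=\int(p-\gamma q)_+$. Set

$$
\delta_\rho(\gamma)=\operatorname{hs}_\gamma\big(\mathrm N(\sqrt{2\rho},1),\mathrm N(0,1)\big).
$$

This is the privacy profile of $\mathcal G_\rho$, which is $(\ln\gamma,\delta_\rho(\gamma))$-DP for every $\gamma\ge 1$ (Balle and Wang, 2018). We write TV for total variation distance and $\varphi_t$ for the density of $\mathrm N(0,tI)$.

**Definition 2.1 (Curator).** A *$b$-bit curator* draws a state $S_0\in\{0,1\}^b$ from a distribution that may depend on $x$. On the $i$th request, with level $r_i$, it draws an answer $Y_i$ and a state $S_i\in\{0,1\}^b$ from a distribution determined by $x$, $S_{i-1}$ and $r_1,\dots,r_i$.

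The curator's program is public. Its size, its running time and its scratch space within a request are unrestricted. The sequence of requests is arbitrary, fixed in advance, and revealed online. An adversary sees $Y_I=(Y_i)_{i\in I}$ for a nonempty set $I$. Let $r_I=\max_{i\in I}r_i$.

**Definition 2.2 (Guarantees).** Each condition below is required for every request sequence and every $I$.

1. The curator has *exact releases* if $Y_i$ has the distribution of $\mathcal G_{r_i}(x)$ for all $i$ and $x$.
2. It is *$(C,\delta)$-private* if $Y_I$ is $(\ln\gamma,\ \delta_{Cr_I}(\gamma)+\delta)$-DP for every $\gamma\ge1$.
3. It is *$(C,\delta)$-simulatable* if some randomized map, not depending on $x$, takes $\mathcal G_{Cr_I}(x)$ to within TV distance $\delta$ of $Y_I$ for every $x$.

Conditions 2 and 3 relax the two descriptions of losslessness given by Andersson et al., in their abstract and in their formal definition respectively.

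## 3 Gaussian Multiple Release with Bounded Memory

Fix levels $\rho_1<\dots<\rho_k$ and a number $\beta>0$ of bits per coordinate. Put

$$
\tau=1-4^{-\beta},\qquad s_j=\sigma_{\rho_j}^2,\qquad t_j=\tau s_j .
$$

We assume that $F=f(\mathcal X)$ is finite and write $z=f(x)$.

**Getting started.** Lossless multiple release at the levels $\rho_j/\tau$ produces the *ideal path*

$$
V_k=z+\mathrm N(0,t_kI),\qquad V_j=V_{j+1}+\mathrm N(0,(t_j-t_{j+1})I).
$$

A curator with unlimited memory could answer each request for $\rho_j$ with $V_j$ plus fresh noise of variance $s_j-t_j$. Reproducing these answers jointly is expensive.

**Lemma 3.1.** *Let $k$ be even and $\rho_{j+1}=2\rho_j$. Request all levels in each of two passes. A curator whose answers have the joint distribution just described needs $b\ge\tau^2kd/36$.*

*Proof.* In each pass, take the difference of the answers at levels $2i-1$ and $2i$. This gives $k/2$ independent pairs of Gaussian vectors. Within a pair, corresponding coordinates have correlation $\tau/(3-2\tau)\ge\tau/3$. Correlation $c$ contributes $-\frac12\ln(1-c^2)\ge c^2/2$ nats of mutual information. For fixed $x$, the passes are independent given the state between them, so their mutual information is at most $b\ln 2$. ∎

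**Covering with a tree.** We use the following form of soft covering. Let $Q$ be the law of a sequence $(U_1,\dots,U_h)$. Grow a tree from an unlabeled root, giving each node of depth $i-1$ exactly $N_i$ children. Label the children independently, using the conditional law of $U_i$ given the labels of their ancestors. Let $M_i=N_1\cdots N_i$.

**Lemma 3.2.** *Let $g(U_1,\dots,U_h)\ge0$ satisfy $\mathbb E_Qg\le1$, and let $g_i=\mathbb E_Q[g\mid U_1,\dots,U_i]$. For $\theta>0$, let $\mathcal E$ be the event that $g_i\le\theta M_i$ for all $i$, and put $p=1-\mathbb E_Q[g\mathbf 1_{\mathcal E}]$. The average $G$ of $g$ over all root-to-leaf paths satisfies*

$$
\mathbb E|G-1|\le 2p+\sqrt{h\theta}.
$$

*Proof.* Let $\tilde g=g\mathbf 1_{\mathcal E}$, with average $\tilde G$. Then $\mathbb E|G-\tilde G|\le p$ and $\mathbb E\tilde G=1-p$. The conditional expectation $\tilde g_i$ is at most $g_i\mathbf 1[g_i\le\theta M_i]$. If two paths share exactly $i\ge1$ labeled nodes, the expected product of their values is therefore $\mathbb E\tilde g_i^2\le\theta M_i$. Such pairs make up at most a $1/M_i$ fraction of all ordered pairs. Paths that share no labeled node are independent. Hence $\operatorname{Var}\tilde G\le h\theta$. ∎

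**The tree.** Let $\theta\le1/k$, to be chosen later, and set

$$
\eta=\sqrt{k\theta},\qquad A=\sqrt{d\ln(1/\theta)}+\ln(1/\theta).
$$

Call a sample from $\mathrm N(\mu,vI)$ *typical* if the logarithm of its density is within $A$ of $-\frac d2\ln(2\pi ev)$. A sample is atypical with probability at most $2\theta$, because $\Pr[|\chi_d^2-d|\ge2\sqrt{dy}+2y]\le2e^{-y}$ (Laurent and Massart, 2000).

Choose a cube $B$ of volume $|B|\ge(2\pi et_1)^{d/2}$ such that $\Pr[V_1\notin B]\le\theta$ for all $z\in F$. Labels at depth $1$ are uniform in $B$. A label at depth $j\ge2$ is its parent's label plus $\mathrm N(0,(t_{j-1}-t_j)I)$. Write $\mathcal T_j$ for the nodes of depth $j$, and $u_v$ for the label of $v$. Choose the branching numbers so that

$$
\lambda_j:=\frac{M_j}{|B|}=2^{\beta d}e^{a_j}(2\pi et_j)^{-d/2},\qquad a_0=0,\qquad 3A\le a_j-a_{j-1}\le3A+1 .
$$

This is possible because each $N_j$ is obtained by rounding up a number that is at least $1$. Give $v\in\mathcal T_j$ the weight

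$$
w_z(v)=\varphi_{t_j}(u_v-z)/\lambda_j .
$$

We record three facts. Every label has density at most $1/|B|$, so for $\psi\ge0$,

$$
\mathbb E\sum_{v\in\mathcal T_j}\psi(u_v)\le\lambda_j\int\psi. \tag{1}
$$

Gaussian increments are symmetric. Hence, relative to the law $Q$ of the labels along a path, the law of $(V_1,\dots,V_j)$ restricted to $V_1\in B$ has density

$$
|B|\,\varphi_{t_j}(u_j-z). \tag{2}
$$

Finally, if $V_j$ is typical for $\mathrm N(z,t_jI)$, then

$$
2^{-\beta d}e^{-a_j-A}\le\varphi_{t_j}(V_j-z)/\lambda_j\le2^{-\beta d}e^{-a_j+A}. \tag{3}
$$

Let $K=\lceil2\cdot2^{\beta d}e^{a_k+A}\rceil$. Among the $K$ leaves closest to $z$ (all leaves, if there are fewer), sample one with probability proportional to its weight. Let $p_{z,j}$ be the law of its ancestor in $\mathcal T_j$.

**Lemma 3.3.** *The following hold for all $z\in F$ and $j\le k$. Expectations are over the tree, and the implied constants are absolute.*

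*(a) $\mathbb E\sum_{v\in\mathcal T_j}|p_{z,j}(v)-w_z(v)|=O(\eta)$.*

*(b) For $v\sim p_{z,j}$, the law of $u_v+\mathrm N(0,(s_j-t_j)I)$ has expected TV distance $O(\eta)$ from $\mathrm N(z,s_jI)$.*

*(c) A randomized map depending only on the tree and $j$ takes $\mathrm N(z,\tau t_jI)$ to within expected TV distance $O(\eta)$ of $p_{z,j}$.*

*(d) If $z'\in F$ and $\|z-z'\|\le\Delta$, then $\mathbb E\operatorname{hs}_\gamma(p_{z,j},p_{z',j})\le\delta_{\rho_j/\tau}(\gamma)+O(\gamma\eta)$.*

*Proof.* **(a)** Let $W$ be the total weight of the leaves. Apply Lemma 3.2 to the density (2) at depth $k$. Then $G=W$ and $g_i/M_i=\varphi_{t_i}(u_i-z)/\lambda_i$. By (3), the ideal path satisfies $\mathcal E$ whenever all $V_i$ are typical. Including the event $V_1\notin B$, we get $p\le3k\theta$, so $\mathbb E|W-1|=O(\eta)$.

By (1) and (3), leaves of weight below $2/K$ have expected total weight at most $2\theta$. If $W\le2$, every leaf outside the closest $K$ has weight below $2/K$. If $W>2$, the discarded weight is at most $W\le2|W-1|$. The expected discarded weight is thus $O(\eta)$, and normalizing proves (a) for $j=k$.

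For $j<k$, condition on the label $u$ of a node $v\in\mathcal T_j$. Apply Lemma 3.2 to its subtree with $g=\varphi_{t_k}(u_k-z)/\varphi_{t_j}(u-z)$. This is the density of $(V_{j+1},\dots,V_k)$ given $V_j=u$. Its average is $W_v/w_z(v)$, where $W_v$ is the weight of the leaves below $v$. On the ideal path, $\mathcal E$ requires

$$
\frac{\varphi_{t_i}(V_i-z)/\lambda_i}{\varphi_{t_j}(V_j-z)/\lambda_j}\le\theta\qquad\text{for all } i>j .
$$

When $V_j,\dots,V_k$ are typical, (3) bounds this ratio by $e^{2A-3A}\le\theta$. The failure probability $p(u)$ therefore satisfies $\mathbb E\,p(V_j)\le2k\theta$. By (1),

$$
\mathbb E\sum_{v\in\mathcal T_j}|W_v-w_z(v)|\le\int\varphi_{t_j}(u-z)\,(2p(u)+\eta)\,du=O(\eta).
$$

Together with the case $j=k$, this proves (a).

**(b) and (c)** Adjoin a variable $T$ to the ideal path in one of two ways:

- For (b), let $T=V_j+\mathrm N(0,(s_j-t_j)I)$.
- For (c), let $T\sim\mathrm N(z,\tau t_jI)$ and $V_j=T+\mathrm N(0,(1-\tau)t_jI)$.

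In both cases the increments leading from $V_j$ to $V_1$ are independent of $(V_j,T)$. For $i\le j$, the conditional density $q_i(\cdot\mid y)$ of $V_i$ given $T=y$ is Gaussian with variance $t_i-\tau t_j\ge(1-\tau)t_i$.

Apply Lemma 3.2 to the first $j$ levels with $g=|B|\,q_j(u_j\mid y)$. As in (2), this is the density of the ideal path given $T=y$, and $g_i/M_i=q_i(u_i\mid y)/\lambda_i$. Recall that $(1-\tau)^{-d/2}=2^{\beta d}$. If $V_i$ is typical for its conditional law, then $q_i(V_i\mid T)/\lambda_i\le e^{A-a_i}\le\theta$. Averaging over $y$ gives

$$
\mathbb E|G(T)-1|=O(\eta),\qquad G(y)=\sum_{v\in\mathcal T_j}q_j(u_v\mid y)/\lambda_j, \tag{4}
$$

where $T$ is independent of the tree.

In case (b), Bayes' rule gives $\sum_vw_z(v)\varphi_{s_j-t_j}(y-u_v)=\varphi_{s_j}(y-z)G(y)$. Now use (4) and (a).

In case (c), $q_j(u\mid y)=\varphi_{(1-\tau)t_j}(u-y)$ does not involve $z$. On input $y$, the map outputs $v$ with probability $q_j(u_v\mid y)/(\lambda_jG(y))$. Since $w_z(v)=\mathbb E_T\,q_j(u_v\mid T)/\lambda_j$, the output law is within $\ell_1$ distance $\mathbb E_T|G(T)-1|$ of $w_z$. Again use (4) and (a).

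**(d)** By (1), $\mathbb E\sum_v(w_z(v)-\gamma w_{z'}(v))_+\le\delta_{\rho_j/\tau}(\gamma)$. Apply (a) to both $z$ and $z'$. ∎

**Releases in arbitrary order.** To cover all datasets at once, the curator uses a fixed public list of $L$ trees. A final rejection step makes each release exactly Gaussian.

> **Algorithm 1: TreeMultipleRelease**
>
> *Initialization.* Choose one of the $L$ trees uniformly, and sample a leaf from $p_{z,k}$. Store the index of the tree and the rank of the leaf by distance from $z$, with ties broken in a fixed order.
>
> *On a request for $\rho_j$:*
>
> 1. Recover the leaf from $z$ and the state. Let $v$ be its ancestor at depth $j$.
> 2. Draw the tentative answer $y=u_v+\mathrm N(0,(s_j-t_j)I)$.
> 3. Let $\hat q$ be the density of $y$, averaged over the initialization, and let $q=\varphi_{s_j}(\cdot-z)$.
> 4. With probability $\min\{1,q(y)/\hat q(y)\}$, return $y$. Otherwise return a sample from the density proportional to $(q-\hat q)_+$.

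**Theorem 3.4.** *Let $\delta\in(0,1)$ and $\Lambda=\ln(2mk/\delta)+\rho_k/\tau$. For a suitable list of trees, Algorithm 1 has exact releases and is both $(1/\tau,\delta)$-private and $(1/\tau^2,\delta)$-simulatable for $m$ requests. Its state has*

$$
\beta d+O\big(k\sqrt{d\Lambda}+k\Lambda+\log\log(4|F|)\big)\quad\text{bits.}
$$

*Proof.* A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP (Bun and Steinke, 2016). Hence $\Gamma=(2/\delta)e^{2\rho_k/\tau}$ satisfies $\delta_{\rho_j/\tau}(\Gamma)\le\delta/2$ for all $j$. Choose $\theta$ so that $\eta=c\delta/(m\Gamma)$, for a small absolute constant $c$. Then $\ln(1/\theta)=O(\Lambda)$.

Consider the quantities in Lemma 3.3(b)–(d), for all $z,z',j$ and all $\gamma$ in an $\eta$-net of $[1,\Gamma]$. There are $J=O(k|F|^2\Gamma/\eta)$ of them, and each lies in $[0,1]$. Draw $L=\lceil\eta^{-2}\ln(2J)\rceil$ independent trees. By Hoeffding's inequality and a union bound, with positive probability each average over the list exceeds its expectation by at most $\eta$. Fix such a list. The state has $\lceil\log_2(KL)\rceil$ bits, which is within the stated bound.

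Step 4 is a maximal coupling, so the releases are exact. By (b), it changes a given answer with probability $O(\eta)$. The actual answers are therefore jointly within TV distance $O(m\eta)$ of the tentative ones.

Consider a coalition whose largest level is $\rho_j$. Its tentative answers are a data-independent post-processing of the pair consisting of the tree index and the ancestor at depth $j$. By (c), this pair can be simulated from $\mathcal G_{\rho_j/\tau^2}(x)$ with error $O(\eta)$. This proves simulatability.

By (d), and since $\operatorname{hs}_\gamma$ is $1$-Lipschitz in $\gamma$, the actual answers on neighboring datasets have $\operatorname{hs}_\gamma$ at most

$$
\delta_{\rho_j/\tau}(\gamma)+O(m\Gamma\eta)\le\delta_{\rho_j/\tau}(\gamma)+\delta/2\qquad(1\le\gamma\le\Gamma).
$$

For $\gamma>\Gamma$, we have $\operatorname{hs}_\gamma\le\operatorname{hs}_\Gamma\le\delta$. ∎

## 4 Matching Lower Bounds

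The optimal attack is to request one level repeatedly and average the answers. It works even if the curator rewrites its state after every request. We need the usual converse to the Gaussian rate-distortion theorem.

**Lemma 4.1.** *If $Z\sim\mathrm N(0,I_d)$ and $S$ takes at most $2^{\beta d}$ values, then $\mathbb E\|\mathbb E[Z\mid S]\|^2\le(1-4^{-\beta})d$.*

*Proof.* Let $D=\mathbb E\|Z-\mathbb E[Z\mid S]\|^2/d$. Gaussians maximize entropy for a given second moment, so $\beta d\ln2\ge I(Z;S)\ge\frac d2\ln(1/D)$. The quantity to be bounded equals $(1-D)d$. ∎

**Theorem 4.2.** *Suppose a $b$-bit curator for $d\ge2$ counting queries has exact releases for $m$ requests at level $\rho$. Let $\tau=1-4^{-b/d}$, $\sigma^2=d/(2\rho)$, $C\ge1$ and $\delta>0$.*

*(i) If it is $(C,\delta)$-private, then*

$$
C+\frac{2d\delta}{\rho}\ \ge\ \frac{(1-1/d)^2}{(\sqrt\tau+m^{-1/2})^2+\sigma^{-2}} .
$$

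*(ii) If it is $(C,\delta)$-simulatable, then*

$$
\sqrt C\,(\tau+m^{-1/2})\ \ge\ 1-10\,C^{3/2}\sigma^{-2}-4\sigma\sqrt\delta .
$$

*Proof.* Let the dataset be one uniform record $X\in\{\pm1\}^d$. Given $X$, each $Z_i=(Y_i-X)/\sigma$ is standard Gaussian. Put $\mu_i=\mathbb E[Z_i\mid X,S_{i-1}]$. By Definition 2.1, this is also the conditional mean given $X$ and the entire past. The vectors $Z_i-\mu_i$ are therefore martingale differences. Using bars for averages over $i$, Lemma 4.1 and orthogonality give

$$
\mathbb E\|\mu_i\|^2\le\tau d,\qquad \mathbb E\|\bar Z-\bar\mu\|^2\le d/m. \tag{5}
$$

With $a=\sqrt\tau+m^{-1/2}$, it follows that

$$
\mathbb E\langle X,\bar Y\rangle=d,\qquad \mathbb E\|\bar Y\|^2\le d(1+\sigma^2a^2).
$$

**(i)** Let $P_v$ be the law of $\bar Y$ given $X=v$, and let $\bar P$ be the average of these laws. Let $P_0$ be the law of $\bar Y$ on the empty dataset. For each $v$, including $0$, put $P_v'=(1-1/d)P_v+\bar P/d$. This is a fixed post-processing, so it preserves the privacy guarantee.

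Draw $Y'\sim P'_X$. Then $Y'$ has law $\bar P$, and $\mathbb E\langle X,Y'\rangle=(1-1/d)d$. Independence of the coordinates of $X$, Pinsker's inequality and Cauchy–Schwarz give

$$
I(X;Y')\ge\sum_{c=1}^dI(X_c;Y')\ge\tfrac12\mathbb E\|\mathbb E[X\mid Y']\|^2\ge\frac{(1-1/d)^2d}{2(1+\sigma^2a^2)}=\frac{(1-1/d)^2\rho}{a^2+\sigma^{-2}}.
$$

In the other direction, $I(X;Y')\le\mathbb E\,\mathrm{KL}(P_X'\|P_0')$. We use the identity (Sason and Verdú, 2016)

$$
\mathrm{KL}(P\|Q)=\int_1^\infty\Big(\frac{\operatorname{hs}_\gamma(P,Q)}{\gamma}+\frac{\operatorname{hs}_\gamma(Q,P)}{\gamma^2}\Big)\,d\gamma .
$$

Replacing both numerators by $\delta_{C\rho}(\gamma)$ gives $C\rho$. Since $P_v'\le2^d\bar P\le d2^dP_0'$, the first numerator vanishes for $\gamma>d2^d$. Thus

$$
\mathrm{KL}(P_v'\|P_0')\le C\rho+\delta\big(\ln(d2^d)+1\big)\le C\rho+2d\delta,
$$

and (i) follows.

Part (ii) applies Lemma 4.1 a second time, to the noise in the simulator's input. This accounts for the second factor of $\tau$. The calculation is in Appendix A. ∎

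*Proof of Theorem 1.1.* Take $\rho=1$ in Theorem 4.2. Part (i) gives $\tau\ge1/C-o(1)$, and part (ii) gives $\tau\ge1/\sqrt C-o(1)$. Since $b=\frac d2\log_2\frac1{1-\tau}$, these are the two lower bounds.

For the upper bounds, cover $[1/\kappa,1]$ by a geometric grid of ratio $\alpha=1+d^{-0.1}$, so that $k=O(d^{0.2})$. Serve each request at the next grid level at or above it, and add fresh Gaussian noise to reach the requested variance. This multiplies the overhead by at most $\alpha$. Apply Theorem 3.4 with $\tau=\alpha/C$ or $\tau=\sqrt{\alpha/C}$. We have $\Lambda=O(d^{0.1})$ and $|F|\le(2n+1)^d$, so the additive term is $O(d^{3/4})$. ∎

Exact repetition of a level is not essential to the lower bounds. Answers at strictly increasing levels in $[\rho,(1+o(1))\rho]$ can be brought down to level $\rho$ with fresh noise. Gradual release therefore needs asymptotically as much memory as release in arbitrary order.

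## 5 Extending to Efficient Algorithms and Other Noise

The trees of Section 3 have at least exponential size. We now obtain polynomial running time by generating the levels from least to most private and reusing the coins. Conditioning on a step's output removes only part of the entropy of its input and coins. We extract what remains, and the losses telescope.

We use the following consequence of Guruswami et al. (2009). For integers $h\le N$ and $\theta>0$, there is a polynomial-time map $\operatorname{Ext}:\{0,1\}^N\times\{0,1\}^s\to\{0,1\}^h$ with $s=O(\log N\log(N/\theta))$. On a source of min-entropy at least $h$ and an independent uniform seed, its output is within TV distance $\theta$ of uniform. Entropies in this section are in bits.

**Lemma 5.1.** *Let $U_{k+1}=f(x)$. Obtain $U_j$ from $U_{j+1}$ by applying a polynomial-time map to each coordinate, with $w$ fresh coins per coordinate. Suppose all coordinates are encoded in $w$ bits. Suppose also that, for every $x$, each coordinate of $U_j$ has entropy within $1/d$ of a known number $H_j\in[0,w]$.*

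*Then there are deterministic polynomial-time maps $\Phi_j$, not depending on $x$, with the following property. Start with $\tilde U_{k+1}=f(x)$ and a uniform string $R_{k+1}$ of length*

$$
d\max_jH_j+O\big(k^2wd^{2/3}\log(2kd/\delta)\big),
$$

*and set $(\tilde U_j,R_j)=\Phi_j(\tilde U_{j+1},R_{j+1})$. For each $j$, this pair is within TV distance $\delta$ of $U_j$ paired with an independent uniform string.*

*Proof.* Let $H_{k+1}=0$ and $\theta=\delta/(3kd)$. Split the coordinates into $O(d^{1/3})$ blocks of length at most $\lceil d^{2/3}\rceil$. Treat the string as a pool of coins. The map $\Phi_j$ processes the blocks one at a time. For a block of length $\ell$, put

$$
E=2+2kw\sqrt{\ell\ln(1/\theta)},\qquad h=\max\{0,\lfloor\ell(w+H_{j+1}-H_j)-E\rfloor\}.
$$

Remove $w\ell$ coins $r$ and an extractor seed from the pool. Use $r$ to turn the old block $u$ into the new block $u'$. Then append to the pool $h$ bits extracted from $(u,r)$.

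Call a configuration *ideal* if its coordinates are independent, each has the correct law for its current level, and the pool is uniform and independent of them. Perform one step on an ideal configuration. If $p$ and $p'$ are the laws of the old and new blocks, then

$$
\Pr[u,r\mid u']=\frac{p(u)\,2^{-w\ell}}{p'(u')}.
$$

Both $-\log_2p(u)$ and $-\log_2p'(u')$ are sums of $\ell$ independent terms in $[0,kw]$. By Hoeffding's inequality, the displayed probability is at most $2^{-h}$ except with probability $2\theta$.

Capping the larger atoms and redistributing their excess shows that, on average over $u'$, the source $(u,r)$ is within $2\theta$ of min-entropy $h$. The other blocks and the unused pool are independent of this step. The result is therefore within $3\theta$ of the next ideal configuration. There are at most $kd$ steps, so the total error is at most $\delta$.

A step shortens the pool by at most $\ell(H_j-H_{j+1})+E+1+s$. Over any initial sequence of steps, the first terms telescope to at most $d\max_jH_j$. The remaining terms, together with the $w\ell+s$ bits needed during a step, fit within the stated error term. ∎

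The curator stores only $R_{k+1}$ and recomputes $\tilde U_j$ on request. All of $\tilde U_j,\dots,\tilde U_1$ are functions of $(\tilde U_j,R_j)$. They are thus jointly within $\delta$ of a post-processing of $U_j$, however many requests are made.

**Independent additive noise.** Let $f$ be integer valued. Let $\mathcal D_1,\dots,\mathcal D_k$ be integer noise distributions in convolution preorder, meaning that $\mathcal D_j=\mathcal D_{j+1}*\mathcal C_j$ for some distributions $\mathcal C_j$. Put $\mathcal C_k=\mathcal D_k$. Assume that each $\mathcal C_j$ is sampled in polynomial time from $w$ coins, that all values fit in $w$ bits, and that the entropies $H(\mathcal D_j)$ are known to within $1/d$. This covers Poisson, Skellam and two-sided geometric noise with increments sampled to finite precision.

**Theorem 5.2.** *For such noise, there is a polynomial-time curator with*

$$
dH(\mathcal D_1)+O\big(k^2wd^{2/3}\log(2kd/\delta)\big)
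$$

*bits that serves any number of requests and returns the same answer whenever a level is repeated. Up to TV distance $\delta$, each release has the correct law, and each coalition sees a post-processing of the mechanism at its least private level. Every curator with these properties needs at least $dH(\mathcal D_1)-1-\delta wd$ bits.*

*Proof.* Apply Lemma 5.1. Translation preserves entropy and adding independent noise cannot decrease it, so $\max_jH(\mathcal D_j)=H(\mathcal D_1)$.

For the lower bound, request level $1$ twice. Couple the first answer to an exactly distributed release $Y$, using only that answer and fresh randomness. The second answer equals $Y$ with probability at least $1-\delta$, and it is independent of $Y$ given the intermediate state. Fano's inequality gives the claim. ∎

For example, consider Poisson noise with means $\lambda,2\lambda,\dots,k\lambda$, where $\lambda$ is large. Storing the independent increments takes about $\frac k2\log_2(2\pi e\lambda)$ bits per coordinate. Theorem 5.2 takes about $\frac12\log_2(2\pi ek\lambda)$ as $d\to\infty$.

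**Gaussian noise.** By placing noisier levels on coarser grids, we can keep the entropy constant across levels. Appendix B proves the following.

**Theorem 5.3.** *Fix $C\in(1,2]$. Consider $d$ counting queries and levels in $[1/\kappa,1]$, where $n,\kappa,1/\delta\le2^{\operatorname{polylog}d}$. For large $d$, there is a polynomial-time $(C,\delta)$-simulatable curator for any number of requests. Each of its releases is within TV distance $\delta$ of the Gaussian mechanism, and it stores at most*

$$
d\Big(\frac12\log_2\frac{1}{C-1}+\frac12\log_2\ln\frac d\delta+4\Big)\quad\text{bits.}
$$

## 6 Conclusion and Open Questions

In high dimension, many privacy levels cost asymptotically no more memory than one. For Gaussian noise, $\beta$ bits per coordinate give optimal overhead $(1-4^{-\beta})^{-1}$ for privacy, and its square for simulation.

We do not know whether these exact constants can be reached in polynomial time. Our upper bounds also use $\delta>0$, and the optimal memory at $\delta=0$ may be different. Two further cases remain open: a fixed small number of requests, and continuous Laplace noise.

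## References

- Andersson, J. D., Retschmeier, L., Nelson, B., Pagh, R. Private lossless multiple release. ICML, 2025.
- Balle, B., Wang, Y.-X. Improving the Gaussian mechanism for differential privacy. ICML, 2018.
- Bun, M., Steinke, T. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- Bun, M., Ullman, J., Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Canonne, C., Su, F., Vadhan, S. The randomness complexity of differential privacy. ITCS, 2025.
- Cuff, P. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.
- Dwork, C., McSherry, F., Nissim, K., Smith, A. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- Epasto, A., Lyu, X., Manurangsi, P. Keeping a secret requires a good memory. arXiv:2602.12209, 2026.
- Equitz, W., Cover, T. Successive refinement of information. IEEE Trans. Inf. Theory, 1991.
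- Erlingsson, Ú., Pihur, V., Korolova, A. RAPPOR: randomized aggregatable privacy-preserving ordinal response. CCS, 2014.
- Ghentiyala, S., Kamath, P., Kumar, R., Manurangsi, P. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880, 2026.
- Girgis, A., Data, D., Chaudhuri, K., Fragouli, C., Diggavi, S. Successive refinement of privacy. arXiv:2005.11651, 2020.
- Guruswami, V., Umans, C., Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM, 2009.
- Impagliazzo, R., Zuckerman, D. How to recycle random bits. FOCS, 1989.
- Kalinin, N., Pagh, R. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320, 2026.
- Koufogiannis, F., Han, S., Pappas, G. Gradual release of sensitive data under differential privacy. J. Privacy and Confidentiality, 2016.
- Laurent, B., Massart, P. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
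- Newman, I. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.
- Peikert, C. An efficient and parallel Gaussian sampler for lattices. CRYPTO, 2010.
- Raz, R., Reingold, O. On recycling the randomness of states in space bounded computation. STOC, 1999.
- Sason, I., Verdú, S. $f$-divergence inequalities. IEEE Trans. Inf. Theory, 2016.
- Song, E., Cuff, P., Poor, H. V. The likelihood encoder for lossy compression. IEEE Trans. Inf. Theory, 2016.
- Wang, S., et al. Multi-tier differential private query release. arXiv:2606.15543, 2026.
- Wyner, A. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

## A Omitted Proof for the Simulation Lower Bound

*Proof of Theorem 4.2(ii).* The argument measures a correlation with the input, in the style of fingerprinting (Bun et al., 2014). We keep the notation of Section 4. The claim is trivial if $C>\sigma^2$, so assume $\omega:=\sigma/\sqrt C\ge1$. Then $\sigma\ge1$ and $\mathbb E\|\bar Y\|^2\le d(1+\sigma^2)\le2d\sigma^2$.

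The simulator receives $V=X+\omega N$, where $N$ is standard Gaussian and independent of $X$. Given $X$, couple its run with the curator's so that their answers differ with probability at most $\delta$. Let $Y^*$ be the average of the simulated answers.

Given $X$, Lemma 4.1 applies to $N$ and $S_{i-1}$. With (5) and Cauchy–Schwarz, this gives

$$
\mathbb E\langle N,\mu_i\rangle=\mathbb E\big\langle\mathbb E[N\mid X,S_{i-1}],\mu_i\big\rangle\le\tau d,\qquad\text{hence}\qquad \mathbb E\langle N,\bar Z\rangle\le(\tau+m^{-1/2})d. \tag{6}
$$

Let $\hat X=\mathbb E[X\mid V]=\tanh(V/\omega^2)$, taken coordinatewise. We bound the three terms in

$$
d=\mathbb E\langle X-\hat X,\bar Y\rangle+\mathbb E\langle\hat X-V/\omega^2,\bar Y\rangle+\omega^{-2}\,\mathbb E\langle V,\bar Y\rangle .
$$

*First term.* Let $\psi$ clip each coordinate to $[-\ell,\ell]$, so that $|y-\psi(y)|\le y^2/(4\ell)$. The simulator sees only $V$, so $\mathbb E\langle X-\hat X,\psi(Y^*)\rangle=0$. The coordinates of $X-\hat X$ are bounded by $2$ in absolute value. The first term is therefore at most $4\ell\delta d+d\sigma^2/\ell$. For $\ell=\sigma/(2\sqrt\delta)$ this equals $4d\sigma\sqrt\delta$.

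*Second term.* We have $|\tanh y-y|\le|y|^3/3$ and $(\mathbb EV_c^6)^{1/2}\le(1+15^{1/6}\omega)^3\le18\omega^3$. Each coordinate of $\hat X-V/\omega^2$ thus has $L^2$ norm at most $6\omega^{-3}$. By Cauchy–Schwarz, the second term is at most $9d\sigma\omega^{-3}=9dC^{3/2}\sigma^{-2}$.

*Third term.* We have $\mathbb E\langle V,\bar Y\rangle=d+\omega\sigma\,\mathbb E\langle N,\bar Z\rangle$. By (6), the third term is at most $dC\sigma^{-2}+d\sqrt C(\tau+m^{-1/2})$.

Add the three bounds and divide by $d$. ∎

## B Details on Efficient Gaussian Release

*Proof of Theorem 5.3.* We convolve discrete Gaussians on sufficiently fine grids, following Peikert (2010). Let $\alpha=C^{1/3}$ and $\rho_j=\alpha^{j-k}$, where $k=\operatorname{polylog}d$ is large enough that $\rho_1\le1/\kappa$. Put

$$
\Lambda=2\ln(d/\delta),\quad \epsilon=e^{-\Lambda},\quad s_j=\sigma^2_{\rho_j},\quad t_j=s_j/\alpha,\quad v_j=(1-1/\alpha)t_j,\quad \xi_j=\sqrt{v_j/\Lambda}.
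$$

We describe one coordinate, with true value $z$. Draw $U_k\in\xi_k\mathbb Z$ with probability proportional to $\varphi_{t_k}(U_k-z)$. For $j<k$, draw $U_j\in\xi_j\mathbb Z$ with probability proportional to $\varphi_{v_j}(U_j-U_{j+1})$. The answer at level $\rho_j$ is $U_j$ plus fresh Gaussian noise of variance $s_j-t_j$.

**Distributions.** By Poisson summation, for all real $c$ and all $v\ge v_j$,

$$
\xi_j\sum_{u\in\xi_j\mathbb Z}\varphi_v(u-c)=1+2\sum_{l\ge1}e^{-2\pi^2l^2v/\xi_j^2}\cos(2\pi lc/\xi_j)=1\pm O(\epsilon). \tag{7}
$$

Completing the square gives, for some $c$ not depending on $u$,

$$
\varphi_{t_j}(u-z)\,\varphi_{(\alpha-1)t_j}(y-u)=\varphi_{\alpha t_j}(y-z)\,\varphi_{v_j}(u-c). \tag{8}
$$

We have $(\alpha-1)t_j=v_{j-1}$ and $\alpha t_j=t_{j-1}$. Induction using (7) and (8) yields, uniformly in $u\in\xi_j\mathbb Z$,

$$
\Pr[U_j=u]=(1\pm O(k\epsilon))\,\xi_j\varphi_{t_j}(u-z). \tag{9}
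$$

One more application shows that the answer has density $(1\pm O(k\epsilon))\varphi_{s_j}(\cdot-z)$.

To simulate $U_j$, take $y\sim\mathrm N(z,t_j/\alpha)$ and sample $u\in\xi_j\mathbb Z$ with probability proportional to $\varphi_{v_j}(u-y)$. By (7), its law also satisfies (9). The input $y$ is a Gaussian release at level $\alpha^2\rho_j$. Rounding requests up to the grid and adding fresh noise gives total overhead $\alpha^3=C$.

**Entropy.** The density estimate for the answer implies $\mathbb E(U_j-z)^2=(1\pm O(k\epsilon))t_j$. Taking logarithms in (9), we obtain for every $j$ and $z$

$$
H(U_j)=H^*\pm O(k\epsilon),\qquad H^*=\frac12\log_2\frac{2\pi e\alpha\Lambda}{\alpha-1}.
$$

**Finite precision.** Each transition has all but $\epsilon$ of its mass on $\operatorname{polylog}d$ grid points. It can therefore be sampled to TV error $O(\epsilon)$ in polynomial time, with $w=\operatorname{polylog}d$ coins and $w$-bit grid indices. The resulting variable can be coupled to $U_j$ with disagreement probability $O(k\epsilon)$.

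By Fano's inequality, the two entropies differ by at most $\epsilon\operatorname{polylog}d$. For the variable with unbounded support, we use here that an integer variable with second moment $M$ about some point has entropy $O(\log(2+M))$. Since $\epsilon=(\delta/d)^2$, all entropies are within $1/d$ of $H^*$ for large $d$. The TV errors, summed over the coordinates, total $O(dk\epsilon)\le\delta/2$.

Apply Lemma 5.1 with error $\delta/2$. The state has $dH^*+o(d)$ bits. Finally, $\alpha\le2^{1/3}$ and $\alpha-1\ge(C-1)/4$ give

$$
H^*\le\frac12\log_2\frac{\ln(d/\delta)}{C-1}+3.8,
$$

which proves the stated bound. ∎
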